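# The Computational Limits of Quickest Change Detection for Unnormalized Statistical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The score-based CUSUM (SCUSUM) algorithm detects a change between unnormalized models without their normalizing constants, but it is generally slower than the likelihood ratio CUSUM. We ask when such a loss is forced on every efficient algorithm. For Gauss–Bernoulli restricted Boltzmann machines of size $n$, the answer changes abruptly when the spectral norm of the weights crosses $1$. Below this threshold, and for all well-conditioned log-concave models, we give a calibration-free algorithm whose delay is first-order optimal up to a factor $1+\varepsilon$. The number of Gibbs sweeps it uses per observation does not depend on the dimension. Above the threshold, no polynomial-time algorithm stays within any polynomial factor of CUSUM, unless the polynomial hierarchy collapses. For changes of the visible bias, SCUSUM loses a factor $O(n)$, and it is optimal in the worst case: every polynomial-time algorithm has inputs on which it loses a factor $n^{1-\varepsilon}$ and fails to improve on SCUSUM even by a factor $1-\varepsilon$. If training samples from both models are available, the best possible loss for these changes is $n^{1/2+o(1)}$, under a standard cryptographic assumption.

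**Index Terms.** Quickest change detection, CUSUM, Fisher divergence, unnormalized models, computational lower bounds.

## I. Introduction

A stream of independent observations switches at an unknown time from a distribution $P_\infty$ to a distribution $P_1$. An alarm should follow the switch as closely as a constraint on false alarms allows. If the mean time to a false alarm must be at least $\gamma$, the smallest worst-case delay is asymptotic to $(\log\gamma)/I_{\rm KL}$, where $I_{\rm KL}$ is the Kullback–Leibler divergence. The CUSUM algorithm attains this limit [2]–[5].

CUSUM needs the likelihood ratio, which for unnormalized models contains an unknown constant. Wu, Diao, Banerjee, Ding and Tarokh [1] avoid this constant by using the Hyvärinen score [6]. Their SCUSUM algorithm has delay about $(\log\gamma)/(\lambda I_{\rm F})$, where $I_{\rm F}$ is the Fisher divergence and $\lambda$ is a multiplier that must be calibrated. They compare the two delays for Gaussian mean shifts, and regard the difference as a small penalty paid for tractability [1, Proposition 5 and Remark 3]. This leaves two questions. How large can the penalty be, and must every tractable algorithm pay it?

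Later work has reduced the penalty by using additional resources. Adibi et al. [7] approach the CUSUM delay given an oracle for unbiased estimates of the log-ratio of the normalizing constants. Scores integrated along a diffusion are used in [9]. Matrix-weighted scores are studied in [8], where it is shown that this family does not always contain the log-likelihood ratio. Dombowsky, Engelhardt and Ramdas [10] obtain valid statistics from Markov chains started at the data, which become efficient as the number and length of the chains grow. Conformal detectors attain the CUSUM delay asymptotically once enough pre-change data have been seen [11]. These results do not determine what is achievable with resources polynomial in the size of the model.

Hardness is known for neighboring tasks. Galanis, Kalavasis and Kandiros [12] prove that approximate counting and sampling for Ising models are NP-hard beyond a sharp spectral threshold. Risteski and Vuong [13] prove cryptographic hardness of learning to sample beyond the same threshold. Blanca et al. [14] prove hardness of identity testing against an unspecified alternative. Nagda and Wein [15] give a conditional computational Neyman–Pearson lemma for spiked Gaussian models. A change detector, however, is given both models and need not sample or normalize either one. We know of no earlier lower bound on the delay of all polynomial-time detectors in this setting.

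We answer both questions for the Gauss–Bernoulli restricted Boltzmann machine (RBM), the main intractable example of [1]. The *penalty* of a detector is its worst-case delay divided by that of CUSUM. Let $n$ be the size of the RBMs and let $\beta$ bound the spectral norms of their weights. Our contributions are as follows.

1. We introduce the annealed CUSUM algorithm, which controls false alarms for every pair of models without calibration. For log-concave models with condition number $\kappa$, it attains a fraction $1-\varepsilon$ of the rate $I_{\rm KL}$ with $O(\kappa^2/\varepsilon)$ Gibbs sweeps per observation (Theorem 5). This number is independent of the dimension, of $\gamma$, and of the size of the change. The result covers every change between RBMs with $\beta<1$.

2. For every $\beta>1$, no polynomial-time detector has polynomially bounded penalty, unless the polynomial hierarchy collapses. For changes of the visible bias, SCUSUM has penalty $O(n)$ (Theorem 6). Neither this exponent nor the leading constant in its delay $(\log\gamma)/I_{\rm F}$ can be improved, even on inputs where CUSUM is $n^{1-\varepsilon}$ times faster (Theorem 9).

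3. Training data do not remove the obstruction. With samples from both models, the optimal exponent of the penalty for bias changes is $1/2$, under the SXDH assumption (Theorems 6 and 11). This lower bound holds for typical data and at any polynomially late change point.

Several ingredients are borrowed. The annealed statistic rests on the identity of Jarzynski and Neal [16], [17], run backward from the data as in [18]. In the lower bounds, mean-field blocks serve as bits, as in [12], and a mean-field switch hides a hard instance behind an easy phase, as in [14]. The work closest to Theorem 11 is [13], which also proves cryptographic hardness just beyond a spectral threshold when samples are given.

Section II formulates the problem. Section III presents the annealed CUSUM algorithm. Section IV proves the upper bounds and Section V the lower bounds. Section VI concludes.

## II. Quickest Change Detection with Limited Computation

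### A. Problem Formulation

The observations $X_1,X_2,\dots\in\mathbb R^d$ are independent. Under $P_\nu$ they have a positive density $p_\infty$ before time $\nu$, and a different positive density $p_1$ from time $\nu$ on. As in [1], $P_\infty$ and $P_1$ also denote the two marginal laws. Only unnormalized versions $\tilde p_\infty,\tilde p_1$ are available.

A detector is a possibly randomized stopping time $T$. The $\sigma$-field $\mathcal F_t$ contains the observations and all other randomness used up to time $t$. Lorden's delay is
$$\mathcal L(T)=\sup_{\nu\ge1}\operatorname{ess\,sup}\mathbb E_\nu[(T-\nu+1)^+\mid\mathcal F_{\nu-1}].$$
Let $\gamma\ge e^2$ and $\tau=\log\gamma$. We use two false alarm constraints:
$$\mathbb E_\infty[T]\ge\gamma, \tag{1}$$
$$P_\infty(T\le t)\le t/\gamma\quad\text{for all }t. \tag{2}$$
The first is the constraint of [1], [2]. All the algorithms below satisfy both.

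Write $\ell=\log(p_1/p_\infty)$ and $S_L=\sum_{i\le L}\ell(X_i)$, and put
$$I_{\rm KL}=\mathrm{KL}(P_1\|P_\infty)=\mathbb E_1[\ell],\qquad I_{\rm F}=\tfrac12\mathbb E_1\|\nabla\ell\|^2 .$$
For $E\in\mathcal F_{t+L}$ and real $x$, the usual change of measure [5] gives
$$P_{t+1}(E\mid\mathcal F_t)\le e^xP_\infty(E\mid\mathcal F_t)+P_1(S_L>x). \tag{3}$$

### B. The CUSUM and SCUSUM Algorithms

Let $z_t$ be a fixed function of $X_t$ and of fresh randomness. Call $z$ *valid* if $\mathbb E_\infty[e^z]\le1$, and define
$$T_z=\inf\Big\{t:\max_{j\le t}\sum_{i=j}^tz_i\ge\tau\Big\}.$$
CUSUM takes $z=\ell$. SCUSUM takes $z=\lambda(\mathcal S_{\rm H}(X,P_\infty)-\mathcal S_{\rm H}(X,P_1))$, where $\mathcal S_{\rm H}(x,P)=\frac12\|\nabla\log p(x)\|^2+\Delta\log p(x)$. The penalty of $T$ is $\mathcal L(T)/\mathcal L(T_{\rm CUSUM})$.

**Lemma 1 (Classical Bounds).** *Let $z$ be valid, with $\mu=\mathbb E_1[z]\in(0,\infty)$.*

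1. *$T_z$ satisfies (1) and (2).*
2. *$\mathcal L(T_z)\le\tau/\mu+\mathbb E_1[(z^+)^2]/\mu^2$. If $z\le1$, then also $\mathcal L(T_z)\le(\tau+1)/\mu$.*
3. *If $P_1(z_1+\dots+z_L\ge\tau)\ge1/2$, then $\mathcal L(T_z)\le2L$.*
4. *$\mathcal L(T_{\rm CUSUM})\ge\max\{1,(\tau-1)/I_{\rm KL}\}$.*

*Proof.* Under $P_\infty$, the sum started at any given time ever reaches $\tau$ with probability at most $1/\gamma$, by Ville's inequality. This gives (2) by a union bound, and (1) by the restarting argument in [1, Theorem 3].

The delay is at most the first passage time over $\tau$ of the sum started at $\nu$. Wald's identity and Lorden's overshoot inequality [19] then give part 2. Independent blocks of length $L$ give part 3.

When CUSUM stops, $S_T\ge\tau+\min_{j\ge0}S_j$. Since $e^{-S_j}$ is a $P_1$-martingale, $P_1(\min_jS_j\le-x)\le e^{-x}$. Hence $I_{\rm KL}\mathbb E_1[T]=\mathbb E_1[S_T]\ge\tau-1$. ∎

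### C. Restricted Boltzmann Machines and Polynomial-Time Detectors

A Gauss–Bernoulli RBM has unnormalized visible density
$$\tilde p(x)=\exp\big(-\tfrac12\|x\|^2+b\cdot x\big)\prod_{j=1}^{d_h}\cosh(w_j\cdot x+c_j). \tag{4}$$
Its size is $n=\max\{d,d_h\}$, and its weight matrix is $W=(w_1,\dots,w_{d_h})$. Since $1+e^A=2e^{A/2}\cosh(A/2)$, this is the family of [1, Example 2], where the weight matrix is $2W$. Expanding the product shows that
$$X=b+W\sigma+\xi, \tag{5}$$
where $\sigma\in\{\pm1\}^{d_h}$ is random and $\xi$ is an independent standard normal vector. Differentiating (4) gives
$$(1-\|W\|^2)\,\mathrm{Id}\preceq-\nabla^2\log p\preceq\mathrm{Id}. \tag{6}$$

Let $\mathcal R(\beta)$ be the set of inputs consisting of an integer $\gamma$ and two RBMs with rational parameters and spectral norms $\|W\|\le\beta$. An input is a *bias change* if the models differ only in that $b$ becomes $b+a$. In that case $I_{\rm F}=\|a\|^2/2$.

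A *polynomial-time detector* is a probabilistic Turing machine that receives such an input in binary. It processes the first $t$ observations in time polynomial in $t$ and the input length. It reads each real coordinate $x$ sequentially, as the binary expansion of $\frac12(1+x/(1+|x|))$. A detector *with training samples* may also request independent samples from $P_\infty$ and from $P_1$ at any time. Our upper bounds are stated in exact arithmetic, as in [1].

## III. The Annealed CUSUM Algorithm

Let $f=\log\tilde p_1-\log\tilde p_\infty$, which differs from $\ell$ by an unknown constant. Define
$$\psi(s)=\log\mathbb E_\infty[e^{s\ell}],\qquad \pi_s=e^{s\ell-\psi(s)}P_\infty\ \propto\ \tilde p_\infty^{\,1-s}\tilde p_1^{\,s}.$$
Let $M_s$ be any Markov kernel that leaves $\pi_s$ invariant. Fix $k\ge2$ and put $s_j=1-j/k$.

**Algorithm 1 (Annealed CUSUM).** Start with $Z=0$. For each observation $X$:

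1. Set $Y_0=X$, and draw $Y_j\sim M_{s_j}(Y_{j-1},\cdot)$ for $j=1,\dots,k-1$.
2. Compute $z=f(X)-\frac1k\sum_{j=0}^{k-1}f(Y_j)$.
3. Replace $Z$ by $(Z+z)^+$, and stop if $Z\ge\tau$.

Call the stopping time $T_{\rm A}$. The unknown constant cancels in step 2, so
$$z=\ell(X)-V,\qquad V=\frac1k\sum_{j=0}^{k-1}\ell(Y_j).$$

**Lemma 2 (Exact Validity).** *For every pair of models and every choice of invariant kernels, $\mathbb E_\infty[e^z]=\mathbb E_1[e^{-V}]=1$.*

*Proof.* The first equality is a change of measure. For the second, start from the measure $e^{s_0\ell}P_\infty=P_1$. Multiplying $e^{s_j\ell}P_\infty$ by $e^{-\ell/k}$ gives $e^{s_{j+1}\ell}P_\infty$, which $M_{s_{j+1}}$ preserves. After $k$ multiplications we reach $P_\infty$, whose mass is one. ∎

**Remark 1.** Direct calculation gives
$$\mathcal S_{\rm H}(\cdot,P_\infty)-\mathcal S_{\rm H}(\cdot,P_1)=-\Delta f-\nabla\log\pi_{1/2}\cdot\nabla f.$$
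This is minus the Langevin generator of $\pi_{1/2}$ applied to $f$. Thus SCUSUM is the infinitesimal analogue of the case $k=2$, in which $z=(f(X)-f(Y_1))/2$.

## IV. Delay and False Alarm Analysis

We first show that annealing loses at most $2J/k$ of the optimal drift, where
$$J=\mathrm{KL}(P_1\|P_\infty)+\mathrm{KL}(P_\infty\|P_1)=\psi'(1)-\psi'(0).$$
We then bound $J$ by a dimension-free multiple of $I_{\rm KL}$, which gives Theorem 5. Theorem 6 treats bias changes with arbitrary weights. We will use
$$\mathrm{KL}(\pi_s\|\pi_0)=\int_0^sv\,\psi''(v)\,dv,\qquad \mathrm{KL}(\pi_0\|\pi_s)=\int_0^s(s-v)\psi''(v)\,dv. \tag{7}$$

### A. Log-Concave Models

Two $C^2$ densities form a *$\kappa$-conditioned pair* if, for some $\alpha>0$, both satisfy $\alpha\,\mathrm{Id}\preceq-\nabla^2\log p\preceq\kappa\alpha\,\mathrm{Id}$. In this subsection $(p_\infty,p_1)$ is such a pair. Every $\pi_s$ with $s\in[0,1]$ then obeys the same bounds, and $\psi$ is finite near $[0,1]$.

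**Lemma 3 (Post-Change Drift).** *Suppose that $\mathrm{KL}(\mu M_s\|\pi_s)\le\frac14\mathrm{KL}(\mu\|\pi_s)$ for all $\mu$ and $s\in[0,1]$. Then $\mathbb E_1[V]\le2J/k$.*

*Proof.* Let $\mu_j$ be the law of $Y_j$ under $P_1$. Put $e_j=\mathrm{KL}(\mu_j\|\pi_{s_j})$ and $e_j'=\mathrm{KL}(\mu_j\|\pi_{s_{j+1}})$. Then $e_0=0$ and $e_{j+1}\le e_j'/4$. These numbers are finite by induction, because $|\ell|$ has an exponential moment under each $\pi_s$. The identity
$$\mathrm{KL}(\mu\|\pi_s)=\mathrm{KL}(\mu\|P_\infty)-s\,\mu(\ell)+\psi(s),$$
together with $\psi(0)=\psi(1)=0$, gives $\mathbb E_1[V]=\sum_{j<k}(e_j'-e_j)$.

For $j\ge1$, take the second difference of this identity in $s$ and drop the nonnegative term $\mathrm{KL}(\mu_j\|\pi_{s_{j-1}})$. We obtain
$$e_j'\le2e_j+\psi(s_{j-1})-2\psi(s_j)+\psi(s_{j+1}).$$
Also $e_0'=\psi'(1)/k+\psi(s_1)-\psi(s_0)$. Summing and using convexity of $\psi$,
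$$\sum_je_j'\le2\sum_je_j+\frac{\psi'(1)}k-\psi(1/k)\le\frac12\sum_je_j'+\frac Jk .$$
Hence $\mathbb E_1[V]\le\sum_je_j'\le2J/k$. ∎

**Lemma 4 (Approximate Symmetry).** *Every $\kappa$-conditioned pair $(P,Q)$ satisfies $\mathrm{KL}(P\|Q)\le\kappa\,\mathrm{KL}(Q\|P)$.*

*Proof.* Write the densities as $e^{-U}$ and $e^{-U'}$, and let $R$ be the Brenier map from $P$ to $Q$. Caffarelli's theorem [20], [21] states that $R$ is $\sqrt{A/\alpha}$-Lipschitz whenever $\nabla^2U\preceq A\,\mathrm{Id}$ and $\nabla^2U'\succeq\alpha\,\mathrm{Id}$. Applied in both directions, it shows that $R$ is bi-Lipschitz. Almost everywhere, the symmetric matrix $\nabla R$ has eigenvalues $\lambda_i\in[\kappa^{-1/2},\kappa^{1/2}]$.

We use the transport computation of [22]. Changing variables and integrating by parts give, respectively,
$$\mathrm{KL}(Q\|P)=\mathbb E_P[U(R(X))-U(X)-\log\det\nabla R(X)],$$
$$\mathbb E_P[\nabla U(X)\cdot(R(X)-X)]=\mathbb E_P[\operatorname{tr}(\nabla R(X)-\mathrm{Id})].$$
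Let $g(\lambda)=\lambda-1-\log\lambda$ and $D_U(y,x)=U(y)-U(x)-\nabla U(x)\cdot(y-x)$. Combining the two identities, and doing the same for $R^{-1}$, yields
$$\mathrm{KL}(Q\|P)=\mathbb E_P\Big[D_U(R(X),X)+\sum_ig(\lambda_i)\Big],$$
$$\mathrm{KL}(P\|Q)=\mathbb E_P\Big[D_{U'}(X,R(X))+\sum_ig(1/\lambda_i)\Big].$$
The Hessian bounds give $D_{U'}(x,y)\le\kappa D_U(y,x)$. For $v\ge0$, comparing power series gives $g(e^{-v})\le g(e^v)\le e^vg(e^{-v})$. Thus $g(1/\lambda_i)\le\sqrt\kappa\,g(\lambda_i)$, and the claim follows. ∎

A *Gibbs update* redraws a uniformly chosen coordinate from its conditional law, and a *sweep* consists of $d$ updates. Ascolani, Lavenant and Zanella [23] prove that if $\alpha\,\mathrm{Id}\preceq-\nabla^2\log\pi\preceq\kappa\alpha\,\mathrm{Id}$, then one update multiplies $\mathrm{KL}(\mu\|\pi)$ by at most $1-1/(\kappa d)$, for every $\mu$.

**Theorem 5.** *Let $(p_\infty,p_1)$ be $\kappa$-conditioned and let $0<\varepsilon\le1/2$. Take $k=\lceil2(1+\kappa)/\varepsilon\rceil$, and let $M_s$ consist of $\lceil2\kappa d\rceil$ Gibbs updates. Then $T_{\rm A}$ satisfies (1) and (2), uses $O(\kappa^2/\varepsilon)$ sweeps per observation, and has*
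$$\mathcal L(T_{\rm A})\le\frac{\log\gamma}{(1-\varepsilon)I_{\rm KL}}+C_\kappa\Big(1+\frac1{I_{\rm KL}}\Big),$$
*where $C_\kappa$ depends only on $\kappa$.*

*Proof.* Lemmas 1 and 2 give the false alarm bounds. The kernels contract relative entropy by a factor $e^{-2}<1/4$. Lemma 4 gives $J\le(1+\kappa)I_{\rm KL}$, so Lemma 3 gives $\mathbb E_1[V]\le\varepsilon I_{\rm KL}$. Hence $\mathbb E_1[z]\ge(1-\varepsilon)I_{\rm KL}$. By Lemma 1, it remains to show that
$$\mathbb E_1[(z^+)^2]=O_\kappa(I_{\rm KL}+I_{\rm KL}^2).$$

We have $z^+\le\ell^++(-V)^+$. The inequality $(x^+)^2\le2(e^x-1-x)$ and Lemma 2 give $\mathbb E_1[((-V)^+)^2]\le2\mathbb E_1[V]\le I_{\rm KL}$.

To bound $\ell^+$, let $\delta=1/(8\kappa)$. The potentials of $\pi_0$ and $\pi_{1+\delta}$ have Hessians between $\frac78\alpha\,\mathrm{Id}$ and $\frac98\kappa\alpha\,\mathrm{Id}$, so this pair is $2\kappa$-conditioned. Put $A=\int_1^{1+\delta}\psi''$. By (7) and Lemma 4,
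$$A\le\mathrm{KL}(\pi_{1+\delta}\|\pi_0)\le2\kappa\big((1+\delta)J+\delta A\big),$$
so $A\le3\kappa J$. Therefore $H=\delta(\ell-I_{\rm KL})$ has $\mathbb E_1[H]=0$ and $\log\mathbb E_1[e^H]\le\delta A\le J$.

If $J\le1$, then $\mathbb E_1[(H^+)^2]\le2(e^J-1)\le4J$. If $J>1$, then $H^+\le J+(H-J)^+$ and $(x^+)^2\le2e^x$ give $\mathbb E_1[(H^+)^2]\le2J^2+4\le6J^2$. Since $\ell^+\le I_{\rm KL}+H^+/\delta$, the proof is complete. ∎

**Remark 2.** By (6), the theorem applies to all of $\mathcal R(\beta)$ when $\beta<1$, with $\kappa=1/(1-\beta^2)$. By Lemma 1, the penalty is then bounded by a constant depending only on $\beta$. Its limit superior as $\gamma\to\infty$ is at most $1/(1-\varepsilon)$.

### B. Bias Changes with Arbitrary Weights

**Theorem 6.** *Consider a bias change of size $n$ in $\mathcal R(\beta)$, for any $\beta$.*

1. *SCUSUM with $\lambda=1$ is valid. Its delay is at most $(\log\gamma+2)/I_{\rm F}+1$, and its penalty is at most $5(1+\beta^2n)$.*
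2. *With one training sample from $P_\infty$ per observation, an explicit valid score has penalty $O(1+\beta\sqrt n)$.*

*Proof.* The SCUSUM score is $z=-a\cdot\nabla\log p_\infty(X)-I_{\rm F}$. For any RBM, (5) gives $-\nabla\log p(X)=\mathbb E[\xi\mid X]$. Under $P_\infty$ we therefore have $z=\mathbb E[a\cdot\xi-\|a\|^2/2\mid X]$, and Jensen's inequality proves validity. Under $P_1$ we have $z=I_{\rm F}+\mathbb E[a\cdot\xi\mid X]$. So $\mathbb E_1[z]=I_{\rm F}$ and $\mathbb E_1[z^2]\le I_{\rm F}^2+2I_{\rm F}$, and Lemma 1 gives the delay bound.

The variable $a\cdot W\sigma$ lies in an interval of length $\Lambda=2\beta\sqrt n\,\|a\|$, and under $\pi_s$ its law is exponentially tilted by $s$. Hence
$$\psi''(s)=\|a\|^2+\operatorname{Var}_s(a\cdot W\sigma),\qquad|\psi'''|\le\Lambda\psi''.$$
The variance is at most $\Lambda^2/4$. Its integral over $s\in[0,1]$ is a difference of means, and so is at most $\Lambda$. By (7),
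$$I_{\rm KL}\le\min\{(1+\beta^2n)I_{\rm F},\ I_{\rm F}+\Lambda\}. \tag{8}$$
Part 1 follows from the first bound and part 4 of Lemma 1.

For part 2, use SCUSUM if $\|a\|\ge1$, since then $I_{\rm KL}\le(1+4\beta\sqrt n)I_{\rm F}$. If $\|a\|<1$, draw $Y\sim P_\infty$ and use the one-draw exchangeability score (compare [10])
$$z=\log\frac2{1+e^{a\cdot(Y-X)}}\le\log2 .$$
It is valid by symmetry. Put $Q=P_1\otimes P_\infty$ and $Q'=P_\infty\otimes P_1$. Then $\mathbb E_1[z]=\mathrm{KL}(Q\|\frac12(Q+Q'))$. Relative entropy dominates the squared Hellinger distance $\int(\sqrt p-\sqrt q)^2$, and the mixture is equidistant from $Q$ and $Q'$. The triangle inequality gives
$$\mathbb E_1[z]\ge\tfrac12(1-e^{-2\mathcal B})\ge0.4\min\{\mathcal B,1\},$$
where $\mathcal B=-\psi(\frac12)=\frac12\int_0^1\min\{s,1-s\}\psi''(s)\,ds$.

Let $\delta=1/(\Lambda+3)$. The bound on $\psi'''$ gives $\int_{1-\delta}^1\psi''\le e\int_{1-2\delta}^{1-\delta}\psi''\le2e\mathcal B/\delta$. Also $\int_0^{1-\delta}s\psi''(s)\,ds\le2\mathcal B/\delta$. Together with (8), these give
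$$I_{\rm KL}\le8(\Lambda+3)\min\{\mathcal B,1\}\le20(\Lambda+3)\,\mathbb E_1[z].$$
Lemma 1 completes the proof. ∎

## V. Lower Bounds for Polynomial-Time Detectors

Fix $\beta>1$. We construct RBMs with two phases. One phase is essentially a product distribution, and the weight of the other counts the solutions of given formulas. After the change, the data come from the product phase. Their log-likelihood ratio is that of a Gaussian mean shift, plus a constant that depends on the count (Lemma 8). CUSUM benefits from this constant, and Theorems 9 and 11 show that an efficient detector cannot.

### A. A Two-Phase Restricted Boltzmann Machine

**Lemma 7 (Localization).** *Let $\varphi:\mathbb R\to\mathbb R$ be continuous, with $\varphi(v)/|v|\to-\infty$ as $|v|\to\infty$. Let $\mathcal W$ be a neighborhood of its set of maximizers. There is $\eta>0$ with the following property. For all large $B$ and every $\eta\sqrt B$-Lipschitz function $F$, the density proportional to $\exp(B\varphi(y/\sqrt B)+F(y))$ gives mass at most $e^{-\eta B}$ to $\{y/\sqrt B\notin\mathcal W\}$.*

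*Proof.* We may assume that $\max\varphi=0$ and $F(0)=0$. Choose $\eta_1>0$ with $\varphi(v)\le-3\eta_1(1+|v|)$ outside $\mathcal W$, and a bounded interval on which $\varphi\ge-\eta_1/2$. Take $\eta\le\eta_1$ so small that $\eta|v|\le\eta_1/2$ on that interval. In the variable $v=y/\sqrt B$ we have $|F|\le\eta B|v|$. The total mass is therefore at least a constant times $e^{-\eta_1B}$, while the mass outside $\mathcal W$ is at most $\int e^{-\eta_1B(3+2|v|)}dv$. ∎

Choose rationals $\beta_0>1$ and $\rho>0$ with $\beta_0^2+2\rho^2<\beta^2$. The function $\varphi(v)=-v^2/2+\log\cosh(\beta_0v)$ has exactly two maximizers, $\pm v_*$ with $v_*>0$. This is where $\beta>1$ is needed. Choose a rational $\alpha$ with $7\alpha/8<v_*<9\alpha/8$, and an even integer $r\ge4$. These constants stay fixed while an integer $K$ tends to infinity. Put
$$B=K^{r+6},\qquad B_0=K^{2r+8},\qquad N=K^{2r+2},$$
$$m=\alpha\sqrt B,\qquad m_0=\alpha\sqrt{B_0},\qquad D=\rho\sqrt N,\qquad g_B(y)=e^{-y^2/2}\cosh(\beta_0y/\sqrt B)^B .$$

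A *formula* $\Phi$ is a conjunction of constraints, each on at most three $\pm1$ variables. Let $\#\Phi$ be its number of solutions. Take $G\le K^r$ formulas $\Phi_1,\dots,\Phi_G$ on disjoint variables, each with at most $K$ variables and $K$ constraints.

The visible coordinates are one $y_i$ for each variable, a *switch* $y_0$, and a *probe* $u$. For a constraint $C$, identified with its set of variables, and for $\zeta\in\{\pm1\}^C$, put
$$A_{C,\zeta}=K^2\Big(\frac{y_0}{m_0}+\sum_{i\in C}\frac{\zeta_iy_i}m-|C|\Big).$$
Let $h=\rho(y_0-u)/\sqrt N$. For rationals $|b|\le1$, $0\le a\le K$ and $0\le c\le2K$, define
$$\tilde p_{a,c}=g_{B_0}(y_0)e^{by_0}\prod_{i\ge1}g_B(y_i)\cdot e^{-u^2/2+au}\,(2\cosh h)^{N-1}\,2\cosh(h-c)\cdot\prod_C\ \prod_{\zeta\text{ satisfying }C}(1+e^{A_{C,\zeta}}). \tag{9}$$

Up to a constant factor, this is an RBM with rational parameters. Its size satisfies $K^{2r+8}\le n\le2K^{2r+8}$. In $WW^\top$, the units in the factors $g$ contribute a matrix of norm $\beta_0^2$, and the $N$ probe units contribute one of norm $2\rho^2$. There are at most $8K^{r+1}$ constraint units, each with squared weight norm at most $K^4/m^2$, so together they contribute $O(1/K)$. Thus $\|W\|\le\beta$ for large $K$.

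We take $P_\infty\propto\tilde p_{0,0}$ and $P_1\propto\tilde p_{a,c}$. If $c=0$, this is a bias change with $I_{\rm F}=a^2/2$.

Call a distribution *simulable* if any prescribed polynomial number of bits of a sample can be generated in time $\operatorname{poly}(K,1/\delta)$, with total variation error $\delta+O(e^{-K})$, for every $\delta>0$.

**Lemma 8 (Two Phases).** *Given the formulas and an integer $\theta_0$ with $|\theta_0|\le K^{r+3}$, one can compute in polynomial time a bias $b$ with the following property. There is a number $\Theta$ with*
$$\theta_0-1+\sum_g\log\#\Phi_g\ \le\ \Theta\ \le\ \theta_0+1+\sum_g\log\big(\#\Phi_g+e^{-K^2/3}\big) \tag{10}$$
*such that, whenever $2aD+2c\ge\Theta+K$:*

1. *$P_1$ is simulable from the formulas and the parameters alone.*
2. *$X\sim P_1$ can be coupled with a standard normal $\xi$ so that, with probability $1-O(e^{-K})$,*
$$\ell(X)=a^2/2+a\xi+\log(1+e^\Theta)+O(e^{-K}). \tag{11}$$
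3. *If all the formulas are satisfiable and $\Theta\ge K$, then $P_\infty$ is simulable given independent uniform solutions of $\Phi_1,\dots,\Phi_G$.*

*Proof.* **Step 1: localization.** Let $\mathcal G$ be the set on which $|y_0|/m_0$ and all $|y_i|/m$ lie in $[7/8,9/8]$, and $|u|\le m_0/8$. We call the two allowed intervals for a coordinate $y_i$, $i\ge0$, its *wells*.

Condition on all coordinates but one. The remaining coordinate has density proportional to $g_Be^F$, $g_{B_0}e^F$ or $e^{-u^2/2}e^F$. For $y_i$ with $i\ge1$, the Lipschitz constant of $F$ is at most $8K^3/m=o(\sqrt B)$. For $y_0$ and $u$ it is $O(K^{r+1})=o(\sqrt{B_0})$. Apply Lemma 7, using the function $-v^2/2$ and the scale $B_0$ for $u$. A union bound shows that $\mathcal G$ carries all but a fraction $O(e^{-K})$ of the mass of (9).

**Step 2: saturation.** On $\mathcal G$, let $\sigma_0$ and $\sigma$ be the signs of $y_0$ and $(y_i)_{i\ge1}$. Then $\sigma_0h\ge\frac34\rho\alpha K^3$. Moreover, $A_{C,\zeta}\in[K^2/2,3K^2/2]$ if $\sigma_0=1$ and $\zeta=\sigma|_C$. In every other case $A_{C,\zeta}\le-K^2/2$.

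So we may replace the probe units by $e^{\sigma_0(D(y_0-u)-c)}$, and each $1+e^A$ by $e^{A^+}$. On $\mathcal G$ this changes (9) by a factor $1+O(e^{-K})$.

Define product measures on the $y$ coordinates by
$$\mu^-=g_{B_0}(y_0)e^{(b-D)y_0}\prod_ig_B(y_i),\qquad \mu^\sigma=g_{B_0}(y_0)e^{(b+D)y_0}\prod_ig_B(y_i)\prod_Ce^{A_{C,\sigma|_C}}.$$
In $\mu^-$, the switch is restricted to its negative well and each $y_i$ to the union of its wells. In $\mu^\sigma$, the switch is restricted to its positive well and $y_i$ to its well of sign $\sigma_i$. The last product runs over all constraints, whether or not $\sigma$ satisfies them.

In the *negative phase* $\sigma_0=-1$, the modified density is $\mu^-(y)e^{-u^2/2+(a+D)u+c}$. In the *positive phase* $\sigma_0=1$, it is
$$\mu^\sigma(y)\exp\Big(-\sum_{C\text{ violated by }\sigma}A_{C,\sigma|_C}\Big)\,e^{-u^2/2+(a-D)u-c}. \tag{12}$$
Since $|a\pm D|=o(m_0)$, removing the restriction on $u$ changes all masses by a further factor $1+O(e^{-K})$.

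**Step 3: the weights of the phases.** By flipping signs of the $y_i$, we see that the mass $|\mu^\sigma|$ does not depend on $\sigma$. Put $e^\theta=|\mu^\sigma|/|\mu^-|$. Let $\omega(\sigma)$ be the average of the middle factor of (12) under the normalized $\mu^\sigma$. It equals $1$ if $\sigma$ is a solution, and is at most $e^{-jK^2/2}$ if $\sigma$ violates $j$ constraints. Hence
$$\prod_g\#\Phi_g\le\sum_\sigma\omega(\sigma)\le\prod_g\big(\#\Phi_g+2^Ke^{-K^2/2}\big). \tag{13}$$
Put $\Theta=\theta+\log\sum_\sigma\omega(\sigma)$. In the modified density, the log-odds of the positive phase are $\Theta-2aD-2c$. Therefore
$$\int\tilde p_{a,c}=(1+O(e^{-K}))\sqrt{2\pi}\,|\mu^-|\,e^{(a+D)^2/2+c}\big(1+e^{\Theta-2aD-2c}\big). \tag{14}$$

**Step 4: the choice of $b$.** At $b=0$, the symmetry $y_0\mapsto-y_0$ gives $-GK\log2\le\theta\le\frac32GK^3$. So $|\theta|\le2K^{r+3}$ there. The derivative $d\theta/db$ is the difference of the means of $y_0$ in the two wells. It lies in $[7m_0/4,9m_0/4]$, where $m_0=\alpha K^{r+4}$. Thus $\theta$ takes the value $\theta_0$ for some $|b|<1$.

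Each factor of $\mu^-$ and $\mu^\sigma$ is a one-dimensional density on intervals of polynomial length. Its logarithm is explicit and has a polynomial Lipschitz constant. A grid of polynomial size therefore integrates and samples it to any inverse polynomial relative accuracy. A grid search over $b$ now achieves $|\theta-\theta_0|\le1$, and (13) gives (10).

**Step 5: the three assertions.** If $2aD+2c\ge\Theta+K$, then $P_1$ is within total variation $O(e^{-K})$ of $(\mu^-/|\mu^-|)\otimes\mathcal N(a+D,1)$. This proves assertion 1.

In the negative phase on $\mathcal G$, we have $\log(\tilde p_{a,c}/\tilde p_{0,0})=au+c+O(e^{-K})$. Substituting $u=a+D+\xi$ and using (14) gives (11).

If $\Theta\ge K$, the positive phase has $P_\infty$-probability $1-O(e^{-K})$. If all the formulas are satisfiable, (13) shows that non-solutions carry a fraction $O(Ge^{-K^2/3})$ of that phase. All solutions have equal weight. So it suffices to take a uniform solution $\sigma$ and sample $(\mu^\sigma/|\mu^\sigma|)\otimes\mathcal N(-D,1)$. ∎

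### B. Lorden's Problem

**Theorem 9.** *Let $\beta>1$, let $0<\varepsilon<1/2$, and let $C$ be a positive integer. Let $T$ be a polynomial-time detector that satisfies (1) on $\mathcal R(\beta)$. Unless the polynomial hierarchy collapses, the following hold.*

1. *There are bias changes in $\mathcal R(\beta)$ of arbitrarily large size $n$ on which both*
$$\mathcal L(T)\ge(1-\varepsilon)\frac{\log\gamma}{I_{\rm F}}\qquad\text{and}\qquad\mathcal L(T)\ge n^{1-\varepsilon}\,\mathcal L(T_{\rm CUSUM}).$$
2. *There are inputs in $\mathcal R(\beta)$ of arbitrarily large size $n$ on which $\mathcal L(T)\ge n^C\mathcal L(T_{\rm CUSUM})$.*

*In both parts $\gamma$ is polynomial in $n$. If $T$ satisfies (2) instead of (1), both parts hold under the assumption $\mathsf{NP}\not\subseteq\mathsf{BPP}$, and with $\mathbb E_1[T]$ in place of $\mathcal L(T)$.*

*Proof.* **Step 1: the inputs.** Let $\Phi$ be a 3-CNF formula whose numbers of variables and clauses sum to $K$. Apply Lemma 8 with $G=1$ and $\theta_0=K+1$. By (10), for large $K$, we have $K\le\Theta\le2K$ if $\Phi$ is satisfiable, and $\Theta\le-K$ otherwise.

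For part 1 take $(a,c)=(2K/D,0)$. For part 2 take $(a,c)=(K^{-C(r+5)},2K)$. In both cases $2aD+2c\ge4K\ge\Theta+K$.

Put $I=a^2/2$. In part 1 we have $I=I_{\rm F}$, and $1/I=\rho^2K^{2r}/2\ge n^{1-\varepsilon}$ if $r$ is chosen large enough. In part 2 we have $1/I\ge n^C$. Let $\gamma=\lceil I^{-\lceil8/\varepsilon\rceil}\rceil$, and compute an integer $L$ with
$$0\le L-(1-\varepsilon/2)\tau/I\le2 .$$
All these quantities are polynomial in $K$. The errors in (11) are therefore negligible in every sum below.

**Step 2: reduction to a claim.** We claim that for arbitrarily large formulas, one of the following holds:

- (S) $\Phi$ is satisfiable and $\mathcal L(T)\ge(1-\varepsilon)\tau/I$;
- (U) $\Phi$ is unsatisfiable and $\mathcal L(T)>\gamma$.

In case (S), (11) gives $\ell(X)\ge K-1\ge\tau$ with probability $1-o(1)$. So $\mathcal L(T_{\rm CUSUM})\le2$ by Lemma 1.

In case (U), (11) couples $S_{2L}$, up to an error $o(1)$, with a normal variable of mean at least $3\tau/2$ and variance $O(\tau)$. So $\mathcal L(T_{\rm CUSUM})\le4L$.

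In either case $\mathcal L(T)\ge(1-\varepsilon)\tau/I$ and the penalty is at least $1/I$. The claim thus implies both parts.

Suppose that the claim fails for all large formulas. We will give a Merlin–Arthur protocol for unsatisfiability.

**Step 3: histories.** Let $Q$ be a polynomial bound on the running time of $T$ through time $\gamma^2L$. A *history* of length $t$ lists the first $Q$ bits of every coordinate of $X_1,\dots,X_t$, and the coin tosses made through time $t$. It determines whether $T>t$, in which case we call it *surviving*. Every history has positive probability, because $p_\infty>0$.

Call a surviving history of length $t\le(\gamma^2-1)L$ *quiet* if, conditionally on it,
$$P_\infty(T\le t+L)\le2L/\gamma .$$

We show that a quiet history exists when $\Phi$ is unsatisfiable. Since (U) fails, $\mathcal L(T)\le\gamma$. After almost every past, the detector therefore stops within $2\gamma$ post-change observations with probability at least $1/2$. By (11), $P_1(S_{2\gamma}>\gamma)=o(1)$. So by (3), it stops within $2\gamma$ pre-change observations with conditional probability at least $e^{-\gamma}/4$. Hence $\mathbb E_\infty[(T-t)^+\mid\mathcal F_t]\le8\gamma e^\gamma$ for every $t$.

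If no history were quiet, we would have $P_\infty(T>jL)\le(1-2L/\gamma)^j$ for $j\le\gamma^2$. Then
$$\mathbb E_\infty[T]\le L\sum_{j\ge0}(1-2L/\gamma)^j+e^{-2L\gamma}\,8\gamma e^\gamma<\gamma,$$
which contradicts (1).

**Step 4: the protocol.** Merlin sends a history of length at most $(\gamma^2-1)L$. Arthur checks that it is surviving. He then feeds the detector $L$ further observations simulated from $P_1$, using Lemma 8, with total error $o(1)$. He accepts if there is no alarm.

If $\Phi$ is unsatisfiable, Merlin sends a quiet history. By (3), the probability of an alarm is at most
$$2L\gamma^{-\varepsilon/4}+P_1\big(S_L>(1-\varepsilon/4)\tau\big)+o(1).$$
The first term is at most $2LI^2=o(1)$. The second is $o(1)$ by (11), since the approximating normal variable has mean $(1-\varepsilon/2)\tau+o(1)$ and variance $O(\tau)$.

If $\Phi$ is satisfiable, then (S) fails, so $\mathcal L(T)\le(1-\varepsilon/2)L$. By Markov's inequality, every history is accepted with probability at most $1-\varepsilon/2+o(1)$.

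Repetition amplifies this gap. So $\mathsf{coNP}\subseteq\mathsf{MA}\subseteq\mathsf{AM}$, which collapses the polynomial hierarchy [24]. This proves the claim.

**Step 5: constraint (2).** Under (2), the empty history is quiet. Suppose that $\mathbb E_1[T]<(1-\varepsilon)\tau/I$ for all large satisfiable formulas. Then Arthur decides satisfiability without Merlin, so $\mathsf{NP}\subseteq\mathsf{BPP}$. Otherwise (S) holds for arbitrarily large formulas with $\mathbb E_1[T]$ in place of $\mathcal L(T)$, and Step 2 applies. ∎

**Remark 3.** The last assertion also gives a lower bound for Pollak's delay [4], which is at least $\mathbb E_1[T]-1$. None of this conflicts with asymptotic optimality for one fixed pair of models, where computing the normalizing constants is a fixed cost.

### C. Detectors with Training Samples

In [1], the multiplier is calibrated from past observations. On the satisfiable inputs above, one typical pre-change sample would reveal a solution. To handle training data we need formulas whose solution count stays hidden even when random solutions are shown.

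We use the *symmetric external Diffie–Hellman* (SXDH) assumption [25]. It concerns a randomized algorithm that, for a security parameter $s$, runs in time $\operatorname{poly}(s)$ and outputs:

- a prime $q>2^s$ and groups $\mathbb G_1,\mathbb G_2,\mathbb G_T$ of order $q$;
- generators $g_1\in\mathbb G_1$ and $g_2\in\mathbb G_2$;
- a nondegenerate bilinear map $\mathbb G_1\times\mathbb G_2\to\mathbb G_T$.

Elements have unique encodings. Membership, the group operations and the bilinear map are computable in polynomial time. Write $[x]_i=g_i^x$, coordinatewise for vectors. The assumption is that for $i=1,2$ and uniform $x,y,w\in\mathbb Z_q$, no polynomial-time algorithm distinguishes $([x]_i,[y]_i,[xy]_i)$ from $([x]_i,[y]_i,[w]_i)$ with non-negligible advantage.

The next lemma adapts the familiar fact that this assumption hides the rank of a matrix in the exponent [26].

**Lemma 10 (Hidden Solution Counts).** *Under SXDH there are two efficiently samplable ensembles of formulas of size $\operatorname{poly}(s)$. In the* large *ensemble, $\#\Phi=q^2$. In the* small *ensemble, $\#\Phi=q$ with probability $1-1/q$. The ensembles are indistinguishable in polynomial time, even given the groups, polynomially many independent formulas over them, and polynomially many independent uniform solutions of each formula.*

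*Proof.* Let $k,k'\in\mathbb Z_q^3$. From $[k]_2$ and $[k']_2$, build a circuit that accepts exactly the encodings $[v]_1$ of vectors with $k\cdot v=k'\cdot v=0$. The bilinear map checks these two equations. Let $\Phi$ have one variable for each input bit and each gate, one constraint for each gate, and one constraint for the output. Its solutions correspond bijectively to the accepted inputs, and are computable from them.

In the large ensemble, $k=(1,k_2,k_3)$ and $k'=tk$, with $k_2,k_3,t$ uniform. A uniform solution is $v=(-k_2x-k_3y,\,x,\,y)$ with $x,y$ uniform. Its encoding is computable from $k_2,k_3,[x]_1,[y]_1$.

By the assumption in $\mathbb G_1$ and a hybrid argument, we may replace $y$ by $\chi x$ in all the samples, where $\chi$ is a single uniform scalar. The samples become $v=x(\zeta,1,\chi)$, with $\zeta=-k_2-k_3\chi$. The scalars $\zeta,\chi,k_3,t$ are independent and uniform, and
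$$k=(1,\,-\zeta-k_3\chi,\,k_3),\qquad k'=(t,\,-t\zeta-w\chi,\,w),\qquad w=tk_3 .$$
Given $\zeta$ and $\chi$, the formula and its samples can be generated from $[k_3]_2,[t]_2,[w]_2$. By the assumption in $\mathbb G_2$, we may replace $w$ by an independent uniform scalar. This defines the small ensemble.

Both $k$ and $k'$ remain orthogonal to $(\zeta,1,\chi)$. Unless $w=tk_3$, they are linearly independent. There are then exactly $q$ solutions, and the samples are uniform among them. A further hybrid argument handles polynomially many formulas. ∎

**Theorem 11.** *Assume SXDH, and let $\beta>1$ and $0<\varepsilon<1/2$. There is an efficiently samplable sequence of random bias changes in $\mathcal R(\beta)$, of size $n=\operatorname{poly}(s)\to\infty$ and with $\log\gamma\le\sqrt n$, such that always*
$$\mathcal L(T_{\rm CUSUM})\le n^{-1/2+\varepsilon}\,\frac{\log\gamma}{I_{\rm F}},$$
*and such that the following holds. For every polynomial-time detector $T$ with training samples that satisfies (2) on $\mathcal R(\beta)$, and every polynomial $\nu=\nu(s)$ with positive integer values,*
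$$P_\nu\Big(T-\nu+1>(1-\varepsilon)\frac{\log\gamma}{I_{\rm F}}\Big)\longrightarrow1 .$$
*The probability includes the choice of the input.*

*Proof.* Let $K\ge s$ be a polynomial bound on the size of the formulas in Lemma 10, so that $q^2\le2^K$. Draw $G=K^r$ independent formulas from one of the two ensembles. Apply Lemma 8 with an integer $\theta_0$ such that $K+1\le\theta_0+G\log q\le K+3$, and with
$$a=K,\qquad c=0,\qquad\gamma=2^{K^{r+1}}.$$
This construction does not depend on which ensemble was used, and $I_{\rm F}=K^2/2$.

By (10), in the small ensemble $\Theta\in[K,K+5]$, except with probability at most $G/q=o(1)$. In the large ensemble $\Theta-G\log q\in[K,K+5]$. In both cases $\Theta\ge K$ and $2aD=2\rho K^{r+2}\ge\Theta+K$. So all three assertions of Lemma 8 apply.

The inputs of the theorem are those built from the large ensemble. For them, (11) gives $\ell(X)\ge K^r$ with $P_1$-probability $1-O(e^{-K})$. By Lemma 1,
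$$\mathcal L(T_{\rm CUSUM})\le2\lceil\tau/K^r\rceil\le2K^{2-r}\,\tau/I_{\rm F}.$$
Since $n\le2K^{2r+8}$, the first bound follows when $r$ is large enough.

Choose an integer $L$ with $0\le L-(1-\varepsilon)\tau/I_{\rm F}\le2$, and let $E=\{T\le\nu-1+L\}$. Consider an input from the small ensemble with $\Theta\le K+5$. By (2) and (3),
$$P_\nu(E)\le(\nu+L)\gamma^{-\varepsilon/2}+P_1\big(S_L>(1-\varepsilon/2)\tau\big).$$
Here the training samples count as part of the detector's randomness, since their law is the same under $P_\nu$ and $P_\infty$. The first term tends to zero. By (11), $S_L$ is approximated by a normal variable of mean $L(I_{\rm F}+O(K))=(1-\varepsilon+o(1))\tau$ and variance $O(\tau)$. So $P_\nu(E)\to0$ in the small ensemble.

Given the formulas and polynomially many uniform solutions, Lemma 8 lets us simulate the stream and all training samples through time $\nu-1+L$, with total error $o(1)$. Running the detector and checking whether $E$ occurs is therefore a polynomial-time test between the two ensembles. By Lemma 10, $P_\nu(E)\to0$ in the large ensemble as well. ∎

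**Remark 4.** On these inputs, Theorem 6 shows that SCUSUM has delay at most $(1+o(1))(\log\gamma)/I_{\rm F}$, with no training data. Polynomial computation and polynomially many samples from both models cannot reduce this by more than a fraction $\varepsilon+o(1)$, although CUSUM is $n^{1/2-\varepsilon}$ times faster. Part 2 of Theorem 6 shows that the exponent $1/2$ cannot be increased for bias changes.

## VI. Concluding Remarks

For Gauss–Bernoulli RBMs, the cost of avoiding normalizing constants changes at spectral norm $1$, which is norm $2$ in the parametrization of [1]. Below this threshold, the Kullback–Leibler delay can be approached with a dimension-free number of Gibbs sweeps. Above it, the Fisher divergence delay of SCUSUM is the best that a polynomial-time algorithm can guarantee for bias changes, even on models where the statistical limit is far smaller.

The lower bounds are conditional on the stated complexity assumptions, and they concern specially constructed models. They do not say that SCUSUM is the best efficient detector for each individual RBM. We have not treated the critical value $\beta=1$, or RBMs with independent Gaussian weights of the kind simulated in [1].
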